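\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MyHeader}[1]{\begin{flushleft}\textbf{#1}\end{flushleft}}

\title{Short proofs of the equilibrium equations and the $q=1$ formula for the lost sales $(r,q)$ policy with inventory level dependent demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of Johnston's results on the continuous review $(r,q)$ model with constant lead time, unit demand and multiple outstanding orders. The demand rate depends on the inventory level, vanishes at a lowest level, and is positive above the reorder point. All of the equilibrium equations follow from a single one-dimensional calculation, and their integrable solution is unique up to a constant factor. The closed form for $q=1$ is derived without any equilibrium equations, by reading one integral forwards and backwards in time. The case $r=q=2$ with constant demand rate and no backorders is solved explicitly. \\
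\\
\emph{Keywords: Inventory, lost sales, multiple orders, Erlang loss formula, time reversal}
\end{abstract}

\section{Introduction}

We are interested in the fraction of time that a store spends at each inventory level when its demand rate depends on that level and several orders may be outstanding. For a constant lead time, Johnston \cite{J}, following the approach of \cite{JT}, expresses these fractions through integral equations for an embedded Markov process, and solves the equations when $q=1$ and when $r=q=2$. His derivation treats transitions, holding times and balance equations separately and case by case. Uniqueness is asserted, and the verification for $q=1$ is omitted. We know of no other derivation for general $q$. Here we observe that between events the system moves along a line at unit speed, so that one function gives the holding times and both kinds of transition (Lemma~\ref{step}). The equations and the time fractions follow at once (Theorems~\ref{equil} and~\ref{frac}).

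The formula for $q=1$ is Erlang's loss formula with state dependent arrival rates, which is classical \cite{Oakes,Brumelle}. The simplest rigorous proof known to us is that of Zachary \cite{Zachary}, who develops an idea of Pechinkin. It starts from the proposed stationary law, couples the system to a modified one, compares the two semigroups up to $o(h)$ uniformly over a class of test functions, and then approximates indicator functions. It also covers random service times, which we do not consider. Our proof (Theorem~\ref{qone}) needs no proposed law, balance equation or semigroup. It shows directly that the time per cycle spent with $k$ orders outstanding is a product of rates times the volume of a simplex. It can be read immediately after Section~\ref{proc}.

The tools are old. Cycles were applied to loss systems by Cohen \cite{Cohen}, and their use to construct invariant measures is standard \cite{Asmussen}. Our function $p$ is a supplementary variable density in the sense of Cox \cite{Cox}. The stationary $q=1$ system is known to be reversible \cite{Oakes} (see also \cite{Kelly}), and reversing a path to turn an occupation time into a hitting probability is the idea of the duality lemma for random walks \cite[Ch.~XII]{Feller}. We have not found the argument of Section~\ref{secq} in the literature.

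\section{Model}

Fix integers $q\ge1$ and $l_L\le r$, and a lead time $\tau>0$. The inventory level $l$ is an integer with $l_L\le l\le r+q$. At level $l$, demands occur at rate $\lambda_l\ge0$, and each lowers the level by one. Write
\[
b_k=r-(k-1)q .
\]
A demand that brings the level to one of $b_1,b_2,\ldots$ triggers an order. The order arrives a time $\tau$ later and raises the level by $q$.

\begin{assumption}\label{ass}
$\lambda_{l_L}=0$, and $\lambda_l>0$ for $r<l\le r+q$.
\end{assumption}

This assumption is in force throughout. Its second part is implicit in \cite{J}, where these rates appear in denominators. Without it the store could stop ordering for good.

Exactly $k$ orders are outstanding when the level lies in the block
\[
B_k=\{\,l\ge l_L : b_{k+1}<l\le b_k\,\},\qquad 0\le k\le N_0=\lfloor (r-l_L)/q\rfloor+1 .
\]
A \emph{state} is a pair $(l,\vec t\,)$, where $l\in B_k$ and $0<t_1<\cdots<t_k\le\tau$ are the times remaining on the outstanding orders. We drop the leading zeros used in \cite{J}. Let $S$ be the set of states, and let
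\[
\Delta_k=\{\vec t : 0<t_1<\cdots<t_k<\tau\},
\]
a simplex of volume $\tau^k/k!$. We regard $\Delta_0$ as one point of mass $1$. The vector $\vec t+x$ is obtained by adding $x$ to each coordinate of $\vec t$.

\section{Procedure}\label{proc}

An \emph{event} is the placing or the arrival of an order. Let $o=(r,\tau)$ be the state just after an order is placed with no other order outstanding. We cut time into \emph{cycles} at the visits to $o$.

\begin{lemma}\label{cycle}
From any state, the system reaches a state with no outstanding orders, and then $o$, in a time and a number of events that have finite means.
\end{lemma}

\begin{proof}
Divide time into intervals of length $\tau$. Whatever the past, an interval has no demand with probability at least $\exp(-\tau\max_l\lambda_l)$, and then no order is outstanding at its end. An interval contains at most $2N_0$ events, since orders arriving in it were outstanding at its start and orders placed in it are outstanding at its end. Once no order is outstanding, the next event leads to $o$, after a mean time of at most $\sum_{l>r}1/\lambda_l$.
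\end{proof}

The cycles are independent and identically distributed. Let $W(l)$ be the expected time spent at level $l$ in a cycle. By the renewal reward theorem (see the appendix), the long run fraction of time at level $l$ exists almost surely from any initial state, and equals
\begin{equation}\label{ratio}
a(l)=W(l)\Big/\sum_{i=l_L}^{r+q}W(i).
\end{equation}
We will find $W$ through an embedded process for general $q$, and directly for $q=1$.

\section{Embedded process $M$}

Let $M$ be the sequence of states just after events, and let $P$ be its transition kernel.

\begin{definition}
A finite signed measure on $S$ is \emph{mixed} if it is the sum of the following parts. \\
A) \emph{(After an arrival)} Densities $y(l,\vec t\,)$ on $\Delta_k$, for $l\in B_k$ and $0\le k\le N_0$. \\
B) \emph{(After a new order)} Densities $\hat y(b_k,t_1,\ldots,t_{k-1},\tau)$ with respect to $dt_1\cdots dt_{k-1}$ on $\Delta_{k-1}$, for $1\le k\le N_0$.
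\end{definition}

In particular $\hat y(r,\tau)$ is the mass at $o$, and for $l\in B_0$ the number $y(l)$ is the mass called $\bar y$ in \cite{J}. Densities that agree almost everywhere are identified.

Let $g(m,d,x)$ be the probability that, in the absence of arrivals, exactly $d$ demands occur in time $x$ starting from level $m$. To a mixed measure we attach a function $p$. For $l\in B_0$ put
\begin{equation}\label{p0}
p(l)=\frac1{\lambda_l}\sum_{m=l}^{r+q}y(m).
\end{equation}
For $l\in B_k$ with $k\ge1$, and $0\le t_1<\cdots<t_k<\tau$, put $\sigma=\tau-t_k$ and
\begin{equation}\label{pk}
p(l,\vec t\,)=\sum_{m=l}^{b_k}\int_0^{\sigma}g(m,m-l,x)\,y(m,\vec t+x)\,dx
+g(b_k,b_k-l,\sigma)\,\hat y(b_k,\vec t+\sigma).
\end{equation}
Put $p=0$ at levels below $l_L$.

\begin{lemma}\label{step}
Start the system from a mixed measure $\eta$. The expected time spent in $(l,d\vec t\,)$ before the next event is $p(l,\vec t\,)\,d\vec t$. The measure $\eta P$ is mixed, with densities
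\[
y^+(l,\vec t\,)=p(l-q,0,\vec t\,),\qquad
\hat y^+(b_{k+1},\vec t,\tau)=\lambda_{b_{k+1}+1}\,p(b_{k+1}+1,\vec t\,).
\]
\end{lemma}

\begin{proof}
By linearity we may take $\eta\ge0$ and treat each block separately.

\MyHeader{Case 1 - No orders outstanding}

From level $m$ the system visits each level $l$ with $r<l\le m$ for a mean time $1/\lambda_l$, and then enters $o$. So the expected time is (\ref{p0}), and the mass sent to $o$ is $\sum_m y(m)=\lambda_{r+1}p(r+1)$.

\MyHeader{Case 2 - $k\ge1$ orders outstanding}

Use the coordinates $u=t_1$ and $\vec\gamma=(t_2-t_1,\ldots,t_k-t_1)$. Then $d\vec t$ becomes $du\,d\vec\gamma$, and on the face $t_k=\tau$ the measure $dt_1\cdots dt_{k-1}$ becomes $d\vec\gamma$, since both substitutions have determinant $\pm1$. Until the next event, $\vec\gamma$ is constant and $u$ decreases at unit speed.

For $l\le m$ in $B_k$, a system started at $(m,\vec t+x)$ reaches $(l,\vec t\,)$ without an event exactly when $m-l$ demands occur in time $x$. Hence (\ref{pk}) is \emph{the mass, per unit $d\vec\gamma$, that passes through $(l,\vec t\,)$ before the next event.} This gives all three claims.
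\begin{enumerate}
\item The mass crosses $du$ in time $du$, so the expected time is $p\,du\,d\vec\gamma=p\,d\vec t$.
\item The mass $p(l,0,\vec\gamma)\,d\vec\gamma$ that reaches $u=0$ receives an order and moves to $(l+q,\vec\gamma)$.
\item An order is placed exactly when a demand occurs at the lowest level $j$ of $B_k$. Such demands occur at rate $\lambda_j$, so by item 1 they carry the mass $\lambda_j\,p(j,\vec t\,)\,d\vec t$ to $(j-1,\vec t,\tau)$. Here $j=b_{k+1}+1$ if $k<N_0$, while $\lambda_j=0$ if $k=N_0$.\qedhere
\end{enumerate}
\end{proof}

\section{Equilibrium distribution for $M$}

\begin{theorem}\label{equil}
Under Assumption~\ref{ass}, and with $p$ given by (\ref{p0}) and (\ref{pk}), the equations
\begin{align}
y(l,\vec t\,)&=p(l-q,0,\vec t\,) && (l\in B_k,\ \vec t\in\Delta_k,\ 0\le k\le N_0),\label{E1}\\
\hat y(b_{k+1},\vec t,\tau)&=\lambda_{b_{k+1}+1}\,p(b_{k+1}+1,\vec t\,) && (\vec t\in\Delta_k,\ 0\le k<N_0)\label{E2}
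\end{align}
have a nonzero integrable solution, unique up to a constant factor. The solution of total mass $1$ is the stationary distribution of $M$. It gives, almost surely and from any initial state, the long run frequency with which $M$ visits any given measurable set.
\end{theorem}

\begin{proof}
By Lemma~\ref{step}, the equations say that $\eta P=\eta$. Let $Q$ be $P$ with the transitions into $o$ deleted, and let
\[
\nu=\sum_{n\ge0}\delta_oQ^n .
\]
Then $\nu(A)$ is the expected number of visits of $M$ to $A$ in one cycle. The measure $\nu$ is finite by Lemma~\ref{cycle} and mixed by Lemma~\ref{step}. Away from $o$ we have $\nu P=\nu Q=\nu$. As $P$ preserves total mass, $\nu P=\nu$.

Conversely, let $\eta$ be a finite signed measure with $\eta P=\eta$, and put $C=\eta(\{o\})$. Then
\[
\eta=C\delta_o+\eta Q=\cdots=C\sum_{j<n}\delta_oQ^j+\eta Q^n .
\]
By Lemma~\ref{cycle}, $Q^n(s,S)\to0$ for each state $s$, so $\eta Q^n\to0$ by dominated convergence. Thus $\eta=C\nu$. Finally, the renewal reward theorem, with time counted in events, shows that the long run frequency of $A$ is $\nu(A)/\nu(S)$.
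\end{proof}

\begin{remark}
\normalfont
Substituting (\ref{p0}) and (\ref{pk}) gives the equations of \cite[Section 5.1]{J}. Equation (\ref{E1}) is his (8) for $k=0$, his (11) for $1\le k\le N_0-2$, and his (12) for $k=N_0-1\ge1$. For $k=N_0$ it says that $y=0$ on $B_{N_0}$. Equation (\ref{E2}) is his (9) for $k=0$ and his (10) for $k\ge1$, because his density $f(m,j,x)$ equals $\lambda_jg(m,m-j,x)$. His (13) says that the total mass is $1$.

This corrects some misprints. His (10) is also needed when $N_0$ orders are outstanding, and its integral should stop at $\tau-t_{N_0-1}$. In his (11), $t$ and $x$ are the same variable.
\end{remark}

\section{Average fraction of time at an inventory level}

\begin{theorem}\label{frac}
Under Assumption~\ref{ass}, take any nonzero integrable solution of (\ref{E1}) and (\ref{E2}). Then
\begin{equation}\label{aw}
a(l)=w(l)\Big/\sum_{i=l_L}^{r+q}w(i),\qquad\text{where}\quad
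w(l)=\int_{\Delta_k}p(l,\vec t\,)\,d\vec t\quad\text{for } l\in B_k .
\end{equation}
\end{theorem}

\begin{proof}
We may take the solution to be $\nu$. Let $c(s,l)$ be the expected time at level $l$ before the next event, starting from $s$. Lemma~\ref{step} gives $w(l)=\int c(s,l)\,\nu(ds)$, which is the definition of $w$ in \cite[Section 6]{J}. By conditioning on each $M$ state of a cycle, this integral is $W(l)$. Now apply (\ref{ratio}).
\end{proof}

\section{The case $q=1$}\label{secq}

Here $k$ orders are outstanding at level $r+1-k$, and new orders are placed at rate $\mu_k=\lambda_{r+1-k}$. Put $\mu_k=0$ for $k>N_0$. The proof below uses nothing from Sections 4--6.

\begin{theorem}\label{qone}
Under Assumption~\ref{ass}, if $q=1$ then for $l_L\le l\le r+1$
\begin{equation}\label{erlang}
a(l)=\frac{\displaystyle\frac1{(r-l+1)!}\prod_{i=l+1}^{r+1}(\tau\lambda_i)}
{\displaystyle\sum_{j=l_L}^{r+1}\frac1{(r-j+1)!}\prod_{i=j+1}^{r+1}(\tau\lambda_i)} .
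\end{equation}
\end{theorem}

\begin{proof}
Fix $1\le k\le N_0$. For $n\ge k$, let $V_n$ be the set of lists $0<v_1<\cdots<v_n$ in which exactly $k$ entries are less than $\tau$ and consecutive entries differ by less than $\tau$. For such a list put
\[
J(x)=\#\{i: v_i-\tau<x<v_i\}\quad(0<x<v_n),\qquad
E=\exp\Big(-\int_0^{v_n}\mu_{J(x)}\,dx\Big).
\]
Outside a null set of lists, $J$ goes from $k$ to $1$ in steps of $\pm1$ and never vanishes. Label each step between $j$ and $j+1$ with $\mu_j$. Let $U$ and $D$ be the products of the labels of the upward and downward steps. For $1\le j<k$ the label $\mu_j$ occurs once more downward than upward, and for the other $j$ it occurs equally often in both directions. Hence
\begin{equation}\label{UD}
D=\mu_1\cdots\mu_{k-1}\,U .
\end{equation}
We now read the list in two ways, using the usual formula (\ref{path}) for the density of a path.

\MyHeader{Forwards - the $v_i$ are arrival times}

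Start with $k$ orders due at $(v_1,\ldots,v_k)\in\Delta_k$, and list all arrival times until no order is outstanding. The possible lists are the points of the sets $V_n$ that begin with $v_1,\ldots,v_k$. The new orders are placed at the times $v_i-\tau$ with $i>k$, and $J(x)$ orders are outstanding at time $x$. So the list has density $UE$. By Lemma~\ref{cycle} the list is almost surely finite, and therefore
\begin{equation}\label{one}
\sum_{n\ge k}\int UE\,dv_{k+1}\cdots dv_n=1 .
\end{equation}

\MyHeader{Backwards - the $v_i$ are ages}

Start a cycle at time $0$. Let $0=s_1<\cdots<s_n$ be the times of the orders placed before time $u$, and let $v_i=u-s_{n+1-i}$ be their ages. At time $u$ the cycle is still running, with $k$ orders outstanding, exactly when $\vec v\in V_n$. The number outstanding at time $u-x$ is $J(x)$, so the orders after the first are placed at the \emph{downward} steps of $J$. This history therefore has probability $DE\,ds_2\cdots ds_n$. Integrate over $u$, noting that $ds_2\cdots ds_n\,du=d\vec v$. By (\ref{UD}) and (\ref{one}),
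\[
W(r+1-k)=\sum_{n\ge k}\int_{V_n}DE\,d\vec v
=\mu_1\cdots\mu_{k-1}\int_{\Delta_k}1\,dv_1\cdots dv_k
=\mu_1\cdots\mu_{k-1}\frac{\tau^k}{k!}.
\]
Also $W(r+1)=1/\mu_0$. Multiplying all of these by $\mu_0$ and applying (\ref{ratio}) gives (\ref{erlang}).
\end{proof}

\begin{remark}
\normalfont
The embedded distribution is also immediate. Let $m_k=\mu_1\cdots\mu_{k-1}$, and on states with $k$ orders outstanding put $\hat y=m_k$ and $y=m_{k+1}$. Then $p=1/\mu_0$ for $k=0$, and for $k\ge1$
\[
p=m_k\Big(\int_0^\sigma\mu_ke^{-\mu_kx}\,dx+e^{-\mu_k\sigma}\Big)=m_k .
\]
So (\ref{E1}) and (\ref{E2}) hold. Up to a constant factor this is the solution (26)--(30) of \cite{J}, and by Theorem~\ref{equil} there is no other.
\end{remark}

\section{The case $r=2$ and $q=2$}

Let $l_L=0$ and $\lambda_l=\lambda>0$ for $l\ge1$. Write $p_l(t)=p(l,t)$ for $l=1,2$, and $z(t)=\hat y(0,t,\tau)$. Since $g(0,0,x)=1$, equations (\ref{E1}) and (\ref{E2}) say that $y$ vanishes at levels $0$ and $1$, and that
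\begin{gather*}
z(t)=\lambda p_1(t),\qquad y(2,t)=z(\tau-t),\\
y(3)=p_1(0),\qquad y(4)=p_2(0),\qquad \hat y(2,\tau)=y(3)+y(4).
\end{gather*}
Since $g(2,0,x)=e^{-\lambda x}$ and $g(2,1,x)=\lambda xe^{-\lambda x}$, formula (\ref{pk}) is the integrated form of
\[
p_1'(t)=\lambda\big(p_1(t)-p_2(t)\big),\qquad p_2'(t)=\lambda\big(p_2(t)-p_1(\tau-t)\big),
\]
with $p_1(\tau)=0$ and $p_2(\tau)=\hat y(2,\tau)$. Put
\[
\kappa=\lambda\tau,\quad \alpha=\sqrt2\cosh\frac{\kappa}{\sqrt2},\quad \beta=\sinh\frac{\kappa}{\sqrt2},\quad \xi=\sqrt2\,\lambda\Big(t-\frac\tau2\Big).
\]
Replacing $t$ by $\tau-t$ changes the sign of $\xi$, so both differential equations are satisfied by
\[
p_2=\alpha+\beta+\sinh\xi,\qquad p_1=\alpha+\beta-\sinh\xi-\sqrt2\cosh\xi .
\]
These have $p_1(\tau)=0$ and $p_1(0)+p_2(0)=2\beta+\alpha=p_2(\tau)$, as required. By Theorem~\ref{equil} this is the solution. With $\rho=3-2\sqrt2$ it gives
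\[
\frac{z(t)}{\hat y(2,\tau)}=\frac{\lambda}{\sqrt2}\cdot
\frac{e^{\sqrt2\lambda\tau}+\rho-e^{\sqrt2\lambda t}-\rho\,e^{\sqrt2\lambda(\tau-t)}}{e^{\sqrt2\lambda\tau}-\rho},
\]
which is (48)--(51) of \cite{J}.

The time fractions, which are not displayed in \cite{J}, now follow from (\ref{aw}). Integrating $p$, with $w(0)=\int_0^\tau t\,z(t)\,dt$, we obtain
\begin{gather*}
\lambda w(4)=\alpha,\qquad \lambda w(3)=\alpha+2\beta,\qquad \lambda w(2)=\kappa(\alpha+\beta),\\
\lambda w(1)=\kappa(\alpha+\beta)-2\beta,\qquad
\lambda w(0)=\frac{\kappa^2}2(\alpha+\beta)-\frac\kappa2(\alpha+2\beta)+\beta .
\end{gather*}

\section{Appendix}

We state the two standard facts used above.

\subsection{Long run averages}

Suppose that the pairs (length, reward) of successive cycles are independent and identically distributed with finite means, that the mean length is positive, and that reward accumulates monotonically. The renewal reward theorem says that the reward per unit time converges almost surely to the mean reward divided by the mean length. An almost surely finite initial delay, with finite reward, does not change the limit. See \cite[Ch.~VI]{Asmussen}.

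\subsection{Probability density of a sequence of orders}

Let $q=1$. The initial state and the times $x_1<\cdots<x_j$ of the first $j$ new orders determine the number $K(x)$ of outstanding orders until the next one is placed. A waiting time that starts at $x'$ and has rate $\mu_{K(x)}$ lasts beyond $x''$ with probability $\exp(-\int_{x'}^{x''}\mu_{K(x)}\,dx)$. Multiplying over the successive waiting times, the probability that the first $j$ new orders are placed in $dx_1\cdots dx_j$, and the next one after time $u\ge x_j$, is
\begin{equation}\label{path}
\prod_{i=1}^{j}\mu_{K(x_i-)}\;\exp\Big(-\int_0^u\mu_{K(x)}\,dx\Big)\,dx_1\cdots dx_j .
\end{equation}
The last factor in this product is a probability conditional on $x_1,\ldots,x_j$, so $u$ may depend on these times.

\end{document}
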